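# A Banach–Lamperti Theorem for the Lyapunov Functional and Stepsizes for the Generalized Split Feasibility Problem in Noncommutative $L_p$ Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** The method of Ugwunnadi, Jolaoso and Okeke for the generalized split feasibility problem uses a bijective linear operator and stepsizes bounded away from zero. We ask which bijections allow such stepsizes without increasing the Lyapunov functional. We answer this for complex-linear bijections between noncommutative $L_p$ spaces over arbitrary von Neumann algebras, where $1<p<\infty$ and $p\ne2$. For $p<2$, they are exactly the maps $x\mapsto a\Phi(x)b$, with $\Phi$ a surjective isometry and $a,b$ invertible in the target algebra. For $p>2$, they are exactly the invertible central multiples of surjective isometries. No other bijection improves on the trivial Hölder estimate for the Lyapunov functional, and the existence of such a map forces the algebras to be Jordan $*$-isomorphic. For these maps, the iteration converges strongly with a constant stepsize under standard assumptions. For every other bijection and $p<2$, there is a problem on which stepsizes bounded below give strong convergence to the solution only if an iterate lands on it exactly.

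**Keywords:** split feasibility problem; demigeneralized mapping; Lyapunov functional; relative smoothness; noncommutative $L_p$ space; isometry

**MSC:** 47J25; 46L52; 46B04; 47B49

## 1. Introduction

Let $B:E_1\to E_2$ be a bounded linear operator between real Banach spaces. The split feasibility problem of Censor and Elfving [1] asks for a point of one closed convex set whose image under $B$ lies in another. Takahashi, Xu and Yao [2] replaced these sets by a zero set and a fixed point set. In the form studied by Ugwunnadi, Jolaoso and Okeke [3], the Generalized Split Feasibility Problem is to find

$$z\in\Gamma:=F(T)\cap A^{-1}(0)\cap B^{-1}(F(U)),\tag{1}$$

where $A$ is maximal monotone and $T,U$ are demigeneralized mappings. For uniformly smooth and 2-uniformly convex spaces, they proposed the iteration

$$\begin{cases}
w_n=J^{-1}\big(Jx_n-\gamma_nB^*(JBx_n-JUBx_n)\big),\\
\bar x_{n+1}=J^{-1}\big(\beta_nJw_n+(1-\beta_n)JT_\lambda Q_{\mu_n}w_n\big),\\
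y_n=J^{-1}\big(t_nJx_n+(1-t_n)J\bar x_{n+1}\big),\\
x_{n+1}=J^{-1}\big(\alpha_nJu_n+(1-\alpha_n)JQ_{\mu_n}y_n\big).
\end{cases}\tag{2}$$

Here, $J$ is the normalized duality mapping, $Q_\mu=(J+\mu A)^{-1}J$ and $T_\lambda=J^{-1}((1-\lambda)J+\lambda JT)$. Throughout, $u_n\to u$, $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\beta_n,t_n$ stay in a compact subinterval of $(0,1)$.

Three features of [3] lead to our question. The residual is $JBx-JUBx$, rather than the more common $J(Bx-UBx)$. The operator $B$ is assumed to be bijective. Finally, $\gamma_n$ must lie between a fixed positive number and a self-adaptive upper bound. That upper bound is designed to secure

$$\phi(z,w_n)\le\phi(z,x_n),\qquad z\in\Gamma,\tag{3}$$

where $\phi$ is the Lyapunov functional. Whether the two requirements on $\gamma_n$ are compatible is not examined in [3].

**Question:** For which bijections $B$ can any rule secure (3), for all data, with stepsizes bounded away from zero?

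An elementary argument (Lemma 5) reduces this to describing the bijections that satisfy

$$\phi(Bx,By)\le\Lambda\,\phi(x,y)\qquad\text{for all }x,y\tag{4}$$

with some constant $\Lambda$. Inequality (4) is an instance of relative smoothness in the sense of Bauschke, Bolte and Teboulle [4] and Lu, Freund and Nesterov [5]. It holds for every $B$ when $E_1$ is 2-uniformly convex and $E_2$ is 2-uniformly smooth, which is the setting of the constant stepsize method of Hohage and Homann [6]. If $B$ is bijective, however, Kwapień's theorem [7] then makes both spaces isomorphic to a Hilbert space.

On the other hand, the equality $\phi(Bx,By)=\phi(x,y)$ describes isometries. For $p\neq2$, these were classified by Banach and Lamperti for $L_p$ [8], by Arazy for Schatten classes [9], and by Yeadon for semifinite von Neumann algebras [10]. Sherman [11] treated surjective isometries for arbitrary von Neumann algebras and showed that they force a Jordan $*$-isomorphism. Molnár, Pitrik and Virosztek [12] described maps that preserve certain Bregman divergences of positive matrices exactly. Le Merdy and Zadeh [13] described orthogonality preserving bijections in the semifinite case.

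In this paper, we classify the bijections between noncommutative $L_p$ spaces that satisfy only the one-sided inequality (4), with an arbitrarily large constant. We are not aware of an earlier classification of this kind. Sherman's conclusion survives under this hypothesis, and even under a much weaker one. In contrast to the isometric theory, the answers for $p<2$ and $p>2$ differ.

The idea of conjugating a distinguished space of operators comes from Lumer's method for isometries [14], which Sourour applied to operator ideals [15]. Their Hermitian operators are not preserved here, so we use operators along which $\phi$ grows at most quadratically. Lemma 8 is in the spirit of Kadison's local derivations [16]. The sufficiency proof combines a second derivative computation with Haagerup's reduction, a strategy used by Ricard and Xu [17].

## 2. Preliminaries

All Banach spaces on which $\phi$ is considered are uniformly convex and uniformly smooth. Complex spaces are regarded as real spaces when $J$ and $\phi$ are formed. The Lyapunov functional is

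$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2,$$

and $\Pi_C$ denotes the generalized projection onto a closed convex set $C$. We use the following standard facts (see [3, Section 2]).

**(P1)** $\phi(x,y)=\phi(x,v)+\phi(v,y)+2\langle x-v,Jv-Jy\rangle$. Consequently, if $Jy=\sum c_jJy_j$ is a convex combination, then $\phi(x,y)=\sum c_j\big(\phi(x,y_j)-\phi(y,y_j)\big)$.

**(P2)** $\phi(z,Q_\mu x)+\phi(Q_\mu x,x)\le\phi(z,x)$ for $z\in A^{-1}(0)$.

**(P3)** $\langle v-\Pi_Cx,Jx-J\Pi_Cx\rangle\le0$ for $v\in C$.

**(P4)** If $\phi(x_n,y_n)\to0$ and one of the sequences is bounded, then $x_n-y_n\to0$.

A mapping $U$ with $F(U)\ne\emptyset$ is *$(0,0)$-demigeneralized* exactly when $\phi(q,Uy)\le\phi(q,y)$ for all $y$ and all $q\in F(U)$. In that case, $F(U)$ is closed and convex. This class contains the $(\theta,0)$-demigeneralized mappings with $\theta\le0$, and all constant mappings.

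**Definition 1.** A bounded linear operator $B$ is *$\phi$-Lipschitz* if (4) holds for some $\Lambda$. The least such constant is denoted by $\Lambda(B)$.

Inequality (4) is equivalent to the convexity of $\Lambda\|x\|^2-\|Bx\|^2$. Real-linear isometries preserve $\phi$, and $\Lambda(B_1B_2)\le\Lambda(B_1)\Lambda(B_2)$.

For a von Neumann algebra $M$, let $L_p(M)$ be its Haagerup $L_p$ space. The algebras $L_\infty(\mu)$ and $\mathcal B(\ell_2)$ give $L_p(\mu)$ and the Schatten class $S_p$. We write $\mathsf L_ax=ax$, $\mathsf R_ax=xa$ and $e^\perp=1-e$. The central support of $a\in M$ is $\operatorname{cs}(a)$. For $1<p<\infty$, the following properties are standard [11,17,18].

**(N1)** $L_p(M)$ is a contractive $M$-bimodule with faithful actions that agree on the center. Hölder's inequality holds, $\|x^*\|=\|x\|$, and $L_p(M)^*=L_{p/(p-1)}(M)$ by trace duality.

**(N2)** Each $x\in L_p(M)$ has left and right supports $l(x),r(x)\in M$. We write $x\perp h$ if $x^*h=xh^*=0$, or equivalently $l(x)l(h)=r(x)r(h)=0$. In this case, $\|x+h\|^p=\|x\|^p+\|h\|^p$.

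**(N3)** A $*$-isomorphism induces a surjective isometry of $L_p$ spaces that respects the bimodule actions. The space $L_p(M^{\rm op})$ is $L_p(M)$ with the two actions exchanged. Also, $L_p(eMe)=eL_p(M)e$ for a projection $e$.

**(N4)** $L_p(M)$ is $\max\{2,p\}$-uniformly convex and $\min\{2,p\}$-uniformly smooth. Thus, on bounded sets, $J$ is Hölder continuous of order $\min\{2,p\}-1$, and there are $c_1,c_2>0$ with

$$c_1\|x-y\|^{\max\{2,p\}}\le\phi(x,y)\le c_2\|x-y\|^{\min\{2,p\}}.$$

If $aL_p(M)b=0$, then $aMxb=0$, and hence $\operatorname{cs}(a)xb=0$, for every $x$. By (N1),

$$aL_p(M)b=0\quad\Longrightarrow\quad\operatorname{cs}(a)\operatorname{cs}(b)=0.\tag{5}$$

**Lemma 1** ([19])**.** *The algebras $\mathsf L(M)$ and $\mathsf R(M)$ are each other's commutants among the bounded complex-linear operators on $L_p(M)$.*

**Lemma 2** ([20, Section 4.1], [21])**.** *Every derivation of a von Neumann algebra is inner. Every algebra isomorphism $\pi:M\to N$ of von Neumann algebras has the form $s\pi_0(\cdot)s^{-1}$, where $\pi_0$ is a $*$-isomorphism and $s\in N$ is invertible.*

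**Lemma 3** ([22])**.** *Every $\sigma$-finite von Neumann algebra $M$ embeds unitally in a von Neumann algebra $\mathcal R$ with the following properties. There are increasing subalgebras $\mathcal R_n$ with faithful normal finite traces, and conditional expectations $\mathcal E_n:\mathcal R\to\mathcal R_n$ such that $\mathcal E_n(a)\to a$ $\sigma$-strongly for each $a$. The spaces $L_p(M)$ and $L_p(\mathcal R_n)$ embed isometrically in $L_p(\mathcal R)$, compatibly with their bimodule actions, and $\bigcup_nL_p(\mathcal R_n)$ is dense.*

**Lemma 4** ([23])**.** *Let $d_n\ge0$ satisfy $d_{n+1}\le(1-\alpha_n)d_n+\alpha_nb_n$, where $\alpha_n\in(0,1)$ and $\sum\alpha_n=\infty$. Suppose that $\limsup_kb_{n_k}\le0$ for every subsequence with $\liminf_k(d_{n_k+1}-d_{n_k})\ge0$. Then $d_n\to0$.*

We now prove four auxiliary results. Put

$$W_\gamma x=J^{-1}\big(Jx-\gamma B^*(JBx-JUBx)\big).$$

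**Lemma 5.** *(i) Let $U$ be $(0,0)$-demigeneralized, $Bz\in F(U)$ and $0<\gamma\le1/\Lambda(B)$. Then*

$$\phi(z,W_\gamma x)\le\phi(z,x)-\gamma\,\phi(BW_\gamma x,UBx).$$

*(ii) Let $\gamma_0>0$. Suppose that, for all $x,z$, the choice $U\equiv Bz$ gives $\phi(z,W_\gamma x)\le\phi(z,x)$ for some $\gamma\ge\gamma_0$. Then $\Lambda(B)\le2/\gamma_0$.*

**Proof.** Write $w=W_\gamma x$ and $g=B^*(JBx-JUBx)$. For every $v$,

$$\phi(v,w)-\phi(v,x)=\phi(z,w)-\phi(z,x)+2\gamma\langle v-z,g\rangle.\tag{6}$$

(i) Take $v=w$ in (6) and use

$$\begin{aligned}
2\langle z-w,g\rangle&=\phi(Bz,UBx)-\phi(Bz,Bx)+\phi(Bw,Bx)-\phi(Bw,UBx)\\
&\le\Lambda(B)\phi(w,x)-\phi(Bw,UBx).
\end{aligned}$$

(ii) Here, $\langle x-z,g\rangle\ge0$. Taking $v=2z-x$ in (6) gives $2\gamma_0\langle x-z,g\rangle\le\phi(2z-x,x)$. On any line, put $f(t)=\|x_0+th\|^2$ and $k(t)=\|B(x_0+th)\|^2$. With $z=x_0+th$ and $x=z+\varepsilon h$, we obtain

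$$\gamma_0\varepsilon\big(k'(t+\varepsilon)-k'(t)\big)\le f(t-\varepsilon)-f(t+\varepsilon)+2\varepsilon f'(t+\varepsilon).$$

Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$ yields $\gamma_0k''\le2f''$ as distributions. Hence $(2/\gamma_0)\|x\|^2-\|Bx\|^2$ is convex. $\square$

**Lemma 6.** *Let $B$ be bounded and bounded below, and suppose that $K\|x\|^p-\|Bx\|^p$ is convex for some $1<p<\infty$. Then $B$ is $\phi$-Lipschitz. If $p<2$, then $\Lambda(B)\le K\|B\|^{2-p}/(p-1)$.*

**Proof.** On a line missing the origin, put $n(t)=\|x+th\|$ and $m(t)=\|B(x+th)\|$. As measures,

$$(n^r)''=rn^{r-2}\big(nn''+(r-1)(n')^2\big)\qquad(r>1),$$

and likewise for $m$. Both terms in the bracket are nonnegative. Therefore, $(m^p)''\le K(n^p)''$ implies

$$(m^2)''\le K\max\{p-1,(p-1)^{-1}\}\,(m/n)^{2-p}\,(n^2)''.$$

On lines through the origin, the same bound follows from $\|Bx\|^p\le K\|x\|^p$. This inequality holds because an even convex function attains its minimum at zero. $\square$

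**Lemma 7.** *Let $x,h\in L_p(M)$ with $x\ne0$, and let $t\in\mathbb R$.*

*(i) If $p<2$ and $h=ax$ or $h=xa$ with $a\in M$, then $\phi(x+th,x)\le2t^2\|a\|^2\|x\|^2$.*

*(ii) If $p<2$ and $x=exf$ for projections $e,f$, then $\phi(x+h,x)\ge\frac2p\|x\|^{2-p}\|e^\perp hf^\perp\|^p$.*

*(iii) If $p>2$ and $x\perp h$, then $\phi(x+th,x)=O(|t|^p)$ as $t\to0$.*

*(iv) If $p>2$ and $\phi(x+th,x)=o(t^2)$ as $t\to0$, then $x\perp h$.*

**Proof.** Put

$$S(t)=\phi(x+th,x)+\phi(x-th,x)=\|x+th\|^2+\|x-th\|^2-2\|x\|^2.$$

(i) By taking adjoints, we may assume $h=ax$. The polar decomposition gives $x=\xi d$, where $\xi\in L_2(M)$, $d=|x|^{1-p/2}$ and $\|\xi\|_2\|d\|_{2p/(2-p)}=\|x\|$. Hölder's inequality and the parallelogram law in $L_2(M)$ give

$$S(t)\le2t^2\|a\xi\|_2^2\,\|d\|_{2p/(2-p)}^2\le2t^2\|a\|^2\|x\|^2.$$

(ii) The map $v\mapsto evf+e^\perp vf^\perp=\frac12\big(v+(2e-1)v(2f-1)\big)$ is contractive. Hence

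$$G(t):=\|x+th\|^p\ge\|x+t\,ehf\|^p+|t|^p\|e^\perp hf^\perp\|^p.$$

The convex function $\|x+t\,ehf\|^p$ touches $G$ from below at zero, so its derivative there is $G'(0)$. Thus $G(1)\ge G(0)+G'(0)+\|e^\perp hf^\perp\|^p$. The tangent line inequality for $s\mapsto s^{2/p}$ at $G(0)$ gives the claim.

(iii) By (N2), $\phi(x+th,x)=(\|x\|^p+|t|^p\|h\|^p)^{2/p}-\|x\|^2$.

(iv) Put $d=|x|^{p/2-1}$. Then $\|vd\|_2\le\|v\|\,\|x\|^{p/2-1}$, with equality for $v=x$. The parallelogram law gives $S(t)\ge2t^2\|x\|^{2-p}\|hd\|_2^2$. Thus $hd=0$, that is, $hx^*=0$. Taking adjoints gives $h^*x=0$ as well. $\square$

**Lemma 8.** *A bounded complex-linear operator $D$ on $L_p(N)$ belongs to*

$$\mathcal D(N):=\{\mathsf L_a+\mathsf R_b:a,b\in N\}$$

*if and only if*

$$e^\perp D(eyf)f^\perp=0\quad\text{for all }y\in L_p(N)\text{ and all projections }e,f\in N.\tag{7}$$

*In particular, $\mathcal D(N)$ is norm closed.*

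**Proof.** Elements of $\mathcal D(N)$ clearly satisfy (7). Conversely, assume (7). We have $[D,\mathsf L_e]=\mathsf L_{e^\perp}D\mathsf L_e-\mathsf L_eD\mathsf L_{e^\perp}$. Expanding the second commutator in the same way gives

$$[[D,\mathsf L_e],\mathsf R_f]=0,\tag{8}$$

since all four terms vanish by (7). Projections span a norm dense subspace of $N$, so $[D,\mathsf L_v]$ commutes with $\mathsf R(N)$ for every $v\in N$. By Lemma 1, $[D,\mathsf L_v]=\mathsf L_{\delta(v)}$, and $\delta$ is a derivation. By Lemma 2, $\delta=[a,\cdot\,]$ for some $a\in N$. Then $D-\mathsf L_a$ commutes with $\mathsf L(N)$, so it equals some $\mathsf R_b$. $\square$

## 3. Results

**Theorem 1.** *Let $M,N$ be von Neumann algebras, let $1<p<\infty$ with $p\ne2$, and put $\sigma=\min\{p/2,2/p\}$. For a bounded complex-linear bijection $B:L_p(M)\to L_p(N)$, the following are equivalent.*

*(a) There is $\gamma_0>0$ such that, for every $(0,0)$-demigeneralized $U$, every $z\in B^{-1}(F(U))$ and every $x$, some $\gamma\ge\gamma_0$ satisfies $\phi(z,W_\gamma x)\le\phi(z,x)$.*

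*(b) $B$ is $\phi$-Lipschitz.*

*(c) For all nonzero $x,h$, we have $\phi(Bx+tBh,Bx)=o\big(\phi(x+th,x)^\sigma\big)$ as $t\to0$ in $\mathbb R$.*

*(d) There is a surjective linear isometry $\Phi:L_p(M)\to L_p(N)$ such that*

$$Bx=\begin{cases}a\,\Phi(x)\,b\quad\text{with }a,b\in N\text{ invertible},&\text{if }p<2,\\[2pt] a\,\Phi(x)\quad\text{with }a\in N\text{ central and invertible},&\text{if }p>2.\end{cases}$$

*If these conditions hold, then $B^{-1}$ is $\phi$-Lipschitz, and $M$ and $N$ are Jordan $*$-isomorphic.*

**Remark 1.** By (N4), every bounded operator satisfies (c) with $O$ in place of $o$. Thus, for a bijection, any improvement on the trivial Hölder estimate already gives the Lipschitz estimate.

**Proof.** Lemma 5 gives (a)$\Leftrightarrow$(b), and (b) implies (c) because $\sigma<1$. Steps 1 and 2 prove (c)$\Rightarrow$(d), and Step 3 proves (d)$\Rightarrow$(b).

**Step 1.** We show that (c) implies

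$$B\mathsf L_aB^{-1},\ B\mathsf R_aB^{-1}\in\mathcal D(N)\qquad\text{for all }a\in M.\tag{9}$$

*Case I: $p<2$.* Let $D=B\mathsf L_aB^{-1}$, let $y=eyf\neq0$, and put $x=B^{-1}y$. Then $Dy=B(ax)$. By (c) and Lemma 7(i), $\phi(y+tDy,y)=o(|t|^p)$. Lemma 7(ii) forces $e^\perp(Dy)f^\perp=0$, so $D\in\mathcal D(N)$ by Lemma 8. Right multiplications are treated in the same way.

*Case II: $p>2$.* By (c) and Lemma 7(iii,iv), $x\perp h$ implies $Bx\perp Bh$. Take projections $e,f\in M$ with

$$\operatorname{cs}(e)=\operatorname{cs}(f),\qquad\operatorname{cs}(e^\perp)=\operatorname{cs}(f^\perp).\tag{10}$$

Let $P_1=\mathsf L_e\mathsf R_f$ and $P_2=\mathsf L_{e^\perp}\mathsf R_{f^\perp}$, with ranges $X_1$ and $X_2$. Define

$$e_j=\bigvee_{x\in X_j}l(Bx),\qquad f_j=\bigvee_{x\in X_j}r(Bx)\qquad(j=1,2).$$

Since $X_1\perp X_2$, we have $e_1e_2=f_1f_2=0$.

The span of $MX_1$ is dense in $L_p(M)f$. Indeed, if an element $g$ of the dual space annihilates $MX_1$, then $fgMe=0$. Hence $fg\operatorname{cs}(e)=0$, and so $fg=0$ by (10). Similarly, the span of $X_1M$ is dense in $eL_p(M)$. Thus $MX_1\cup X_1M$ spans a dense subspace of $\ker P_2$. Likewise, $MX_2\cup X_2M$ spans a dense subspace of $\ker P_1$.

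For $x\in X_1$, $h\in X_2$, $a\in M$ and real $t$,

$$\exp(ta)x\perp\exp(-ta^*)h,\qquad x\exp(ta)\perp h\exp(-ta^*).$$

Apply $B$ and differentiate the resulting zero products at $t=0$. For both $(x',h')=(ax,a^*h)$ and $(x',h')=(xa,ha^*)$, this gives

$$(Bx')(Bh)^*=(Bx)(Bh')^*,\qquad (Bx)^*(Bh')=(Bx')^*(Bh).$$

Multiply the first identity on the left by $e_1^\perp$ and let $h$ vary. We get $e_1^\perp(Bx')f_2=0$. Multiply the second on the right by $f_2^\perp$ and let $x$ vary. We get $e_1(Bh')f_2^\perp=0$.

Therefore, $\mathsf L_{e_1^\perp}\mathsf R_{f_2}B$ vanishes on $\ker P_2$, and it agrees with $B$ on $X_2$. Arguing likewise for $P_1$, we obtain

$$BP_2=\mathsf L_{e_1^\perp}\mathsf R_{f_2}B,\qquad BP_1=\mathsf L_{e_1}\mathsf R_{f_2^\perp}B.$$

Subtraction gives

$$B(\mathsf L_e+\mathsf R_f-I)B^{-1}=\mathsf L_{e_1}-\mathsf R_{f_2}.$$

Hence $\mathsf L_e+\mathsf R_f$ belongs to $\mathcal H:=B^{-1}\mathcal D(N)B$ whenever (10) holds.

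Now let $q\in M$ be any projection, and put $\omega=\operatorname{cs}(q)\operatorname{cs}(q^\perp)$. The pairs $(q,q)$, $(\omega,\omega)$ and $(\omega q,\omega q^\perp)$ satisfy (10). Since $\omega^\perp q=\operatorname{cs}(q^\perp)^\perp$ is central, they show that $\mathcal H$ contains

$$\mathsf L_q+\mathsf R_q,\qquad2\mathsf L_\omega,\qquad\mathsf L_q-\mathsf R_q+\mathsf L_\omega.$$

Thus $\mathsf L_q,\mathsf R_q\in\mathcal H$. Since $\mathcal H$ is a closed complex subspace, (9) follows.

**Step 2.** We show that, for either range of $p$, (9) implies $B=a\Phi(\cdot)b$ with $a,b$ invertible.

Put $\mathcal A=B\mathsf L(M)B^{-1}$. By Lemma 1, its commutant is $\mathcal A'=B\mathsf R(M)B^{-1}$, and $\mathcal A''=\mathcal A$. Both algebras lie in $\mathcal D(N)$. For $a\in N$, put

$$\nu(a)=\bigvee_{v\in N}\operatorname{cs}([a,v]).$$

Then $\nu(a)^\perp a$ is central.

Let $D=\mathsf L_a+\mathsf R_b$ and $D'=\mathsf L_{a'}+\mathsf R_{b'}$ belong to $\mathcal A$. Since $DD'\in\mathcal D(N)$, we have $[[DD',\mathsf L_v],\mathsf R_{v'}]=0$ for all $v,v'\in N$. Explicitly,

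$$[a,v]\,y\,[v',b']+[a',v]\,y\,[v',b]=0\qquad(y\in L_p(N)).\tag{11}$$

Taking $(a',b')=(a,b)$ and using (5), we get $\nu(a)\nu(b)=0$. Multiplying (11) by $\nu(a)$ therefore removes its second term and leaves the first unchanged. By (5) again, $\nu(a)\nu(b')=0$.

Let $\omega$ now be the supremum of $\nu(a)$ over all pairs with $\mathsf L_a+\mathsf R_b\in\mathcal A$. For every such pair, $\omega^\perp a$ and $\omega b$ are central. Consequently,

$$\mathcal A\subset\mathcal S_\omega:=\mathsf L(\omega N)+\mathsf R(\omega^\perp N).$$

The same argument gives $\mathcal A'\subset\mathcal S_{\omega_1}$ for some central projection $\omega_1$. Lemma 1, applied to $\omega N$ and $\omega^\perp N$, gives $\mathcal S_\omega'=\mathcal S_{\omega^\perp}$. Hence

$$\mathcal S_{\omega^\perp}\subset\mathcal A'\subset\mathcal S_{\omega_1}.$$

On $\omega^\perp\omega_1^\perp N$, this inclusion says that every left multiplication is a right multiplication. On $\omega\omega_1N$, it says the reverse. Both summands are therefore abelian, which gives $\mathcal S_{\omega^\perp}=\mathcal S_{\omega_1}$. We conclude that $\mathcal A'=\mathcal S_{\omega^\perp}$ and $\mathcal A=\mathcal S_\omega$.

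Put $N_1=\omega N\oplus(\omega^\perp N)^{\rm op}$. By (N3), we may identify $L_p(N)$ with $L_p(N_1)$ so that $\mathcal S_\omega=\mathsf L(N_1)$. Then $B\mathsf L_vB^{-1}=\mathsf L_{\pi(v)}$ defines an algebra isomorphism $\pi:M\to N_1$. Write $\pi=s\pi_0(\cdot)s^{-1}$ as in Lemma 2. In particular, $\pi_0$ is a Jordan $*$-isomorphism of $M$ onto $N$.

Let $\Phi$ be the isometry induced by $\pi_0$. The operator $\mathsf L_{s^{-1}}B\Phi^{-1}$ and its inverse commute with $\mathsf L(N_1)$. By Lemma 1, this operator is right multiplication by an invertible $s'\in N_1$. In terms of the product of $N$, we have

$$Bx=a\Phi(x)b,\qquad a=\omega s+\omega^\perp s',\quad b=\omega s'+\omega^\perp s.$$

This proves (d) for $p<2$.

If $p>2$, both $B$ and $\Phi^{-1}$ satisfy (c), so $y\mapsto ayb$ preserves orthogonality. For $x\in eL_p(N)e$ and $h\in e^\perp L_p(N)e^\perp$, it follows that $x^*a^*ah=0$ and $xbb^*h^*=0$. Varying $x$ and $h$ gives $ea^*ae^\perp=ebb^*e^\perp=0$ for every projection $e$. Thus $|a|$ and $|b^*|$ are central. Absorbing the unitary parts of $a$ and $b$ into $\Phi$ proves (d).

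**Step 3.** We prove (d)$\Rightarrow$(b). If $a$ is central and invertible, then

$$\|a\|^p\|x\|^p-\|ax\|^p=\big\|(\|a\|^p-|a|^p)^{1/p}x\big\|^p$$

is convex. Lemma 6 settles the case $p>2$.

For $p<2$, we show that every invertible $a\in N$ satisfies

$$\Lambda(\mathsf L_a),\ \Lambda(\mathsf R_a)\le\frac{3}{(p-1)^2}\,\|a\|^2\kappa^{2-p},\qquad\kappa=\|a\|\,\|a^{-1}\|.\tag{12}$$

By adjoints, polar decomposition and scaling, it suffices to treat $\mathsf L_a$ with $\kappa^{-1}\le a\le1$. By Lemma 6, it is enough to prove that

$$K\|x\|^p-\|ax\|^p\ \text{ is convex, where }K=\frac{3\kappa^{2-p}}{p-1}.\tag{13}$$

First suppose that $N$ has a faithful normal finite trace $\tau$. Fix $\varepsilon>0$, and put $\theta=1-p/2$ and $g(s)=(s^2+\varepsilon^2)^{p/2}$. Let $m(s,t)=(g'(s)-g'(t))/(s-t)$, with $m(s,s)=g''(s)$. Then

$$p(p-1)(s^2+t^2+\varepsilon^2)^{-\theta}\le m(s,t)\le3p\,(s^2+t^2+\varepsilon^2)^{-\theta}.\tag{14}$$

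The lower bound follows from $g''(s)\ge p(p-1)(s^2+\varepsilon^2)^{-\theta}$. For the upper bound, we may assume $|t|<s$ by symmetry and continuity. If $t\ge0$, then $m(s,t)\le g'(s)/s$, because $g'(s)/s$ decreases. If $t<0$, then $m(s,t)\le2g'(s)/s$. Finally, $g'(s)/s\le2^\theta p(s^2+t^2+\varepsilon^2)^{-\theta}$ and $2^{1+\theta}<3$.

For $x,h\in N$, put

$$G_\varepsilon(x)=\tau\big((x^*x+\varepsilon^2)^{p/2}\big),\qquad X=\begin{pmatrix}0&x\\x^*&0\end{pmatrix},\qquad H=\begin{pmatrix}0&h\\h^*&0\end{pmatrix}.$$

With $\tau_2=\operatorname{Tr}\otimes\,\tau$, we have $G_\varepsilon(x)=\frac12\tau_2(g(X))$ and

$$\frac{d^2}{dt^2}\Big|_{t=0}\tau_2\big(g(X+tH)\big)=\big\langle m(\mathsf L_X,\mathsf R_X)H,H\big\rangle_{L_2}.$$

This formula follows by expansion for polynomials, and then for $g$ by $C^2$ approximation on a compact interval. Let

$$\Delta_x=\mathsf L_{xx^*}+\mathsf R_{x^*x}+\varepsilon^2I,$$

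a positive invertible operator on $L_2(N)$. Since $X^2=\operatorname{diag}(xx^*,x^*x)$, (14) gives

$$p(p-1)\langle\Delta_x^{-\theta}h,h\rangle\le G_\varepsilon''(x)[h,h]\le3p\,\langle\Delta_x^{-\theta}h,h\rangle.\tag{15}$$

Next, $\kappa^{-2}\le a^2\le1$ implies

$$\mathsf L_a\Delta_x\mathsf L_a=\mathsf L_{axx^*a}+\mathsf L_{a^2}(\mathsf R_{x^*x}+\varepsilon^2I)\le\kappa^2\Delta_{ax}.$$

Thus the analytic function $\zeta\mapsto\Delta_{ax}^{-\zeta/2}\mathsf L_a\Delta_x^{\zeta/2}$ has norm at most $1$ on $\operatorname{Re}\zeta=0$, and at most $\kappa$ on $\operatorname{Re}\zeta=1$. The three lines theorem at $\zeta=\theta$ yields

$$\langle\Delta_{ax}^{-\theta}(ah),ah\rangle\le\kappa^{2-p}\langle\Delta_x^{-\theta}h,h\rangle.$$

By (15), $KG_\varepsilon(x)-G_\varepsilon(ax)$ is convex on $N$. Letting $\varepsilon\to0$ and using the density of $N$ in $L_p(N)$ proves (13) in this case.

Next, let $N$ be $\sigma$-finite, and apply Lemma 3. The elements $a_n=\mathcal E_n(a)$ satisfy $\kappa^{-1}\le a_n\le1$, and their strong convergence gives $a_nv\to av$ for all $v\in L_p(\mathcal R)$. Given $x,y\in L_p(N)$, choose $x_n,y_n\in L_p(\mathcal R_n)$ converging to them. The convexity inequality for $a_n,x_n,y_n$ passes to the limit.

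For arbitrary $N$ and given $x,y$, let $e$ be the supremum of the left supports of $a^jx$, $a^jx^*$, $a^jy$ and $a^jy^*$, for $j\ge0$. This projection is $\sigma$-finite and commutes with $a$, and $x,y\in L_p(eNe)$. The preceding case proves (13), and hence (b).

Finally, under (d), $B^{-1}$ is a composition of $\Phi^{-1}$ with multiplications of the kind just treated. Hence it is $\phi$-Lipschitz. $\square$

Since the operators in [3] are real-linear, we record two real versions of the theorem.

**Corollary 1.** *Let $1<p<\infty$ and $p\neq2$.*

*(i) If neither $M$ nor $N$ has an abelian direct summand, then Theorem 1 holds for real-linear $B$, with $\Phi$ real-linear.*

*(ii) For a bounded linear bijection between real $L_p$ spaces over $\sigma$-finite measures, each of (a), (b), (c) holds if and only if $B$ preserves disjointness of supports.*

**Proof.** (i) Only (c)$\Rightarrow$(d) needs an argument. First, the closed real algebra $\mathcal P$ generated by the projections of $M$ is all of $M$. Indeed, $\mathcal P$ contains the self-adjoint elements, so $\mathcal P\cap i\mathcal P$ is a closed ideal containing their commutators. If this ideal were proper, $M$ would have a character. That is impossible, since without an abelian summand we can write $1=q_1+\dots+q_5$ with projections $q_1\sim q_2$ and $q_3\sim q_4\sim q_5$. The same applies to $N$.

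Let $D$ be $B\mathsf L_qB^{-1}$ or $B\mathsf R_qB^{-1}$, where $q$ is a projection. We claim that $D$ is complex-linear. For $p>2$, Case II proves $D\in\mathcal D(N)$ using only real linearity. For $p<2$, Case I gives (7), and hence (8). Thus $[D,\mathsf L_e]$ commutes with $\mathsf R(N)$, and in particular with $iI$. It follows that $[D,iI]$ commutes with every $\mathsf L_e$, and so with $iI$. It also anticommutes with $iI$, so it vanishes.

Therefore, $B^{-1}(iI)B$ commutes with $\mathsf L(M)$ and $\mathsf R(M)$. By Lemma 1, it is multiplication by a central element of square $-1$, say $i(\omega-\omega^\perp)$. The map $\Theta x=\omega x+\omega^\perp x^*$ is a surjective real-linear isometry, and $B\Theta$ is complex-linear. Apply Theorem 1 to $B\Theta$.

(ii) Assume (c). For $p>2$, Lemma 7(iii,iv) shows that $B$ preserves disjointness. For $p<2$, let $q$ be an indicator function. Case I with $e=f$ shows that the idempotent $B\mathsf L_qB^{-1}$ commutes with all multiplications by indicators. It is therefore itself multiplication by an indicator, so $B$ preserves disjointness.

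Conversely, if $B$ preserves disjointness, then $S\mapsto\|B1_S\|^p$ is additive on sets of finite measure and is dominated by $\|B\|^p\mu(S)$. Hence $\|Bx\|^p=\int\rho|x|^p\,d\mu$ with $0\le\rho\le\|B\|^p$, and Lemma 6 applies. $\square$

We now return to iteration (2). Part (ii) below concerns $p<2$, where the spaces satisfy the geometric assumptions of [3].

**Corollary 2.** *Let $B$ be a bijection as in Theorem 1.*

*(i) Suppose that (d) holds. Let $T,U$ be $(0,0)$-demigeneralized, with $I-T$ and $I-U$ demiclosed at zero, and let $A$ be maximal monotone. Assume $\Gamma\ne\emptyset$, $0<\lambda<1$ and $\inf\mu_n>0$. Then (2), with $\gamma_n\equiv\gamma\in(0,1/\Lambda(B)]$, converges strongly to $\Pi_\Gamma u$.*

*(ii) Suppose that $p<2$ and (d) fails. Then there are $A,T,U$ as in (i), with $\Gamma=\{z\}$, that have the following property. If $u_n\equiv z$ and $\inf\gamma_n>0$, a sequence generated by (2) converges strongly to $z$ only if it is eventually equal to $z$.*

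**Proof.** (i) Put $z=\Pi_\Gamma u$, $d_n=\phi(z,x_n)$, $v_n=Q_{\mu_n}w_n$ and $\hat y_n=Q_{\mu_n}y_n$. The point $Jy_n$ is a convex combination of $Jx_n,Jw_n,Jv_n,JTv_n$, with weights bounded away from zero. By (P1), (P2) and Lemma 5(i), there is $c>0$ such that $\phi(z,\hat y_n)\le d_n-c\rho_n$, where

$$\rho_n=\phi(\hat y_n,y_n)+\phi(Bw_n,UBx_n)+\phi(y_n,x_n)+\phi(y_n,w_n)+\phi(y_n,v_n)+\phi(y_n,Tv_n).$$

Applying (P1) to the last line of (2) gives

$$d_{n+1}\le\alpha_n\phi(z,u_n)+(1-\alpha_n)(d_n-c\rho_n),$$

$$d_{n+1}\le(1-\alpha_n)d_n+2\alpha_n\langle x_{n+1}-z,Ju_n-Jz\rangle.$$

The first inequality shows that the iterates are bounded. It also shows that $\rho_n\to0$ along any subsequence on which $\liminf(d_{n+1}-d_n)\ge0$.

Along such a subsequence, (P4) shows that $x_n-v_n$, $w_n-v_n$, $v_n-Tv_n$, $Bx_n-UBx_n$ and $x_{n+1}-x_n$ tend to zero. Also, $(Jw_n-Jv_n)/\mu_n\in Av_n$ tends to zero. By demiclosedness and maximal monotonicity, all weak cluster points of the subsequence lie in $\Gamma$. Hence $\limsup\langle x_{n+1}-z,Ju_n-Jz\rangle\le0$ along it, by (P3). Lemma 4 and (P4) give $x_n\to z$.

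(ii) By Step 2, (9) fails. By Lemma 8, there are $z\neq0$, $h\in Mz\cup zM$ and projections $e,f\in N$ with

$$Bz=e(Bz)f,\qquad e^\perp(Bh)f^\perp\ne0.$$

Let $C=z+\mathbb Rh$, let $A$ be its normal cone operator, and take $T=I$ and $U\equiv Bz$. Then $Q_\mu=\Pi_C$ and $\Gamma=\{z\}$.

The function $\xi(s)=\langle h,J(z+sh)-Jz\rangle$ is strictly increasing, and $2\xi$ is the derivative of $\phi(z+sh,z)$. By Lemma 7(i), $|\xi(s)|\le K_1|s|$ for some $K_1$. Write $\Pi_Cy_n=z+s_nh$ and $g_n=B^*(JBx_n-JBz)$. By (P3), $\langle h,J\Pi_Cv\rangle=\langle h,Jv\rangle$ for all $v$. Thus (2) gives $\langle h,Jx_{n+1}-Jz\rangle=(1-\alpha_n)\xi(s_n)$ and

$$\xi(s_{n+1})=(1-\alpha_n)\xi(s_n)-(1-t_{n+1})\gamma_{n+1}\langle h,g_{n+1}\rangle.\tag{16}$$

Suppose that $x_n\to z$. Then $s_n\to0$. By (P1), $\phi(z+s_nh,x_{n+1})\le\alpha_n\phi(z+s_nh,z)$. Lemma 7(i) and (N4) therefore give

$$\|x_{n+1}-z-s_nh\|\le K_2\sqrt{\alpha_n}\,|s_n|,\qquad\|g_{n+1}\|\le K_3|s_n|^{p-1}.$$

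By Lemma 7(ii), there is $c>0$ such that, for large $n$,

$$\langle x_{n+1}-z,g_{n+1}\rangle\ge\tfrac12\phi(Bx_{n+1},Bz)\ge2c|s_n|^p.$$

Together, these estimates give $|\langle h,g_{n+1}\rangle|\ge c|s_n|^{p-1}$ for large $n$. Since $p-1<1$, (16) implies $|s_{n+1}|\ge2|s_n|$ for all large $n$. As $s_n\to0$, we must have $s_n=0$, and hence $x_{n+1}=z$, for all large $n$. $\square$

## 4. Examples

**Example 1 (matrix equations).** By Theorem 1 and [9], the $\phi$-Lipschitz complex-linear bijections of $S_p$, for $1<p<2$, are the maps $x\mapsto axb$ and $x\mapsto ax^{\mathsf T}b$ with $a,b$ invertible. For $p>2$, only scalar multiples of isometries remain. In particular, the property does not pass to Banach space adjoints.

All these maps preserve rank. A Sylvester operator $x\mapsto ax+xb$ with $a,b$ both nonscalar sends some rank one operator to one of rank two. If it is bijective, it therefore fails (a) for every $p\ne2$.

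**Example 2 (the norm of $B$ does not determine the stepsize).** Let $1<p<2$ and $\kappa\ge1$. On $3\times3$ matrices, let $B=\mathsf L_a$ with $a=\operatorname{diag}(1,\kappa^{-1},1)$, so that $\|B\|=1$. In terms of matrix units, take $x=e_{22}+e_{33}$ and $h=e_{12}$. Then

$$\|x+th\|^p=1+(1+t^2)^{p/2},\qquad\|B(x+th)\|^p=1+(\kappa^{-2}+t^2)^{p/2}.$$

Comparing the coefficients of $t^2$ in the squared norms gives

$$\Lambda(B)\ge\Big(\frac{1+\kappa^{-p}}2\Big)^{2/p-1}\kappa^{2-p}\ge\tfrac12\kappa^{2-p}.$$

Thus the exponent of $\kappa$ in (12) is sharp. By Lemma 5, the best $\gamma_0$ in (a) is of order $\kappa^{p-2}$.

**Example 3 (surjectivity is needed for $p<2$).** Let $g_1,g_2,\dots$ be independent centered real Gaussian variables of norm one in $L_p$. Define

$$B:\ell_p\to\ell_p\oplus_pL_p,\qquad Bx=\Big(x,\sum_jx_jg_j\Big).$$

Then $\|Bx\|^p=\|x\|_p^p+\|x\|_2^p$, so $B$ is an isomorphic embedding. Along a line of finitely supported vectors with direction $h$, the second derivative of $\|x\|_2^p$ is almost everywhere at most

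$$p\|x\|_2^{p-2}\|h\|_2^2\le p\sum_{h_j\neq0}|x_j|^{p-2}h_j^2.$$

Hence $\frac p{p-1}\|x\|_p^p-\|Bx\|^p$ is convex, and $B$ is $\phi$-Lipschitz by Lemma 6. Yet the images of distinct unit coordinate vectors are never disjoint.

## 5. Conclusions

We determined the complex-linear bijections between noncommutative $L_p$ spaces, $1<p<\infty$ and $p\ne2$, for which the split step of [3] satisfies its descent inequality with stepsizes bounded away from zero. Up to isometries, they are the invertible two-sided multiplications when $p<2$ and the invertible central multiplications when $p>2$. Thus a one-sided estimate for the Lyapunov functional, with any constant, already determines the Jordan structure of the underlying von Neumann algebra. For $p<2$, the bijectivity assumed in [3] is essential to this rigidity. We have not classified the $\phi$-Lipschitz operators that are not bijective.
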